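# A Short Proof of Gradient Unbiasedness in Two-Step Look-Ahead Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The two-step lookahead acquisition function is the expectation of a maximum. Wu and Frazier [2019] estimate its gradient by sampling an outcome, solving the inner maximization, and differentiating with the maximizer held fixed. Their main theorem says that this estimator is unbiased. Its proof combines an envelope theorem, a derivative interchange theorem, and a count of the kinks of each sample path. This paper proves unbiasedness under the same hypotheses from one inequality and Fatou's lemma, without differentiating the sampled maximum. The proof allows arbitrary tie-breaking and applies at every batch where the gradient being estimated exists. We characterize these batches, and show by example that the original hypotheses alone do not guarantee existence. For twice continuously differentiable kernels, the same proof also removes the original requirement that the second evaluation stay away from earlier ones.

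## 1 Introduction

We study the choice of evaluation points for minimizing an expensive, noise-free function $f$ on a compact box $\mathcal A\subset\mathbb R^d$. Bayesian optimization models $f$ by a Gaussian process and selects points by maximizing an acquisition function. Expected improvement [Jones et al., 1998] scores an evaluation by its immediate gain. Two-step lookahead [Osborne et al., 2009, Ginsbourger and Le Riche, 2010] adds the gain from the best follow-up evaluation, which puts a maximization inside an expectation.

Wu and Frazier [2019] maximize this function, called 2-OPT, by stochastic gradient ascent. Their Theorem 1 states that their gradient estimator is unbiased. Its proof uses four lemmas and the envelope theorem of Milgrom and Segal [2002, Corollary 4] to differentiate the sampled maximum. It then checks three conditions for an interchange theorem of L'Ecuyer [1990], including that each sample path has at most countably many kinks.

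Related work also differentiates the sample path and then passes the derivative through the expectation. Examples include batch expected improvement [Wang et al., 2016] and the knowledge gradient [Wu et al., 2017, Toscano-Palmerin and Frazier, 2018]. The last of these papers assumes an almost surely unique inner maximizer. Later lookahead methods use a joint sample-average problem [Jiang et al., 2020] or a different estimator [Zhang et al., 2021]. The shortest existing route to the theorem that we know combines the directional derivative formula of Danskin [1966] with dominated convergence, using the general results in Shapiro et al. [2009, Chapter 7]. This route must still control how maximizers move when the batch is perturbed.

**Contributions.** First, we prove unbiasedness without tracking maximizers or differentiating the sampled maximum. The estimator lies between the limiting left and right difference quotients of the sample path, and Fatou's lemma closes the gap between them. Second, we determine when the gradient being estimated exists. If the original theorem is read as also asserting existence at every batch, that assertion is false (Sect. 4). We obtain its conclusion at exactly the batches where the conclusion is true. Third, for twice continuously differentiable kernels we cover the case $\delta=0$, which Wu and Frazier use in computation but exclude from their theorem.

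The techniques are classical. Bounding a value function from below by freezing an optimal decision appears in Benveniste and Scheinkman [1979], Milgrom and Segal [2002, Theorem 1], and Clausen and Strub [2020]. Applying Fatou's lemma to difference quotients is standard in the subdifferential calculus of integrals [Clarke, 1983, Sect. 2.7]; see Correa et al. [2018] for the general nonconvex theory. Our point is that these two steps suffice for unbiasedness. The sufficiency half of our existence criterion uses Danskin's argument, which we write out in full.

## 2 The 2-OPT Acquisition Function

This section recalls the setting of Wu and Frazier [2019]. Sect. 2.1 describes the model and Sect. 2.2 defines the acquisition function.

### 2.1 Gaussian process model

Given its values on a finite set $D$, the function $f$ is a Gaussian process with mean $\mu_0$ and kernel $K_0$. Both are defined on an open set containing $\mathcal A$, so boundary points can be perturbed in either direction. Put $f_0^*=\min f(D)$.

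Fix a batch $X_1$ of $q$ points. As in the original paper, $K_0(X_1,X_1)$ is positive definite throughout. For a nearby batch $X\in\mathbb R^{qd}$, let $C_0(X)$ be the lower Cholesky factor of $K_0(X,X)$, and let $\sigma_0(x,X)=K_0(x,X)C_0(X)^{-T}$.

With $Z$ standard normal in $\mathbb R^q$, we represent $f(X)$ as $Y(X,Z)=\mu_0(X)+C_0(X)Z$. For an outcome $Z=z$, define

$$
\begin{aligned}
f_1^*(X,z)&=\min\{f_0^*,Y_1(X,z),\dots,Y_q(X,z)\},\\
m(X,x,z)&=f_1^*(X,z)-\mu_0(x)-\sigma_0(x,X)z,\\
s(X,x)&=\big(K_0(x,x)-|\sigma_0(x,X)|^2\big)^{1/2}.
\end{aligned}\tag{1}
$$

These are the best value after the batch, its excess over the updated mean at $x$, and the updated standard deviation at $x$.

### 2.2 Two-step acquisition function

For a scalar standard normal $W$ and $s\ge0$, let $\psi(m,s)=\mathbb E(m+sW)^+$. This function is 1-Lipschitz in each argument. For $s>0$ it equals $m\Phi(m/s)+s\varphi(m/s)$, where $\Phi$ and $\varphi$ are the distribution function and density of $W$. It is smooth there, with partial derivatives $\Phi(m/s)$ and $\varphi(m/s)$.

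The second-stage expected improvement is $\mathrm{EI}_1(X,x,z)=\psi(m(X,x,z),s(X,x))$. The total gain from following $X$ by $x$ is

$$
h(X,x,z)=f_0^*-f_1^*(X,z)+\mathrm{EI}_1(X,x,z).\tag{2}
$$

The second point is chosen from a compact set $\mathcal A(\delta)\subseteq\mathcal A$, lying at distance at least $\delta$ from $X_1$ and from every $x$ with $K_0(x,x)=0$. As in the original theorem, this set stays fixed when the batch is perturbed. The sampled and exact acquisition functions are

$$
H(X,z)=\max_{x\in\mathcal A(\delta)}h(X,x,z),\qquad
V(X)=\text{2-OPT}_\delta(X)=\mathbb E\,H(X,Z).\tag{3}
$$

## 3 Estimating the Gradient of 2-OPT

We state the main theorem and then its extension to $\delta=0$. All gradients are with respect to the batch.

### 3.1 Unbiasedness of the estimator

Let $x_2^*$ be an optimal second point for the batch $X_1$ and outcome $Z$. It remains feasible when the batch moves, so

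$$
H(X,Z)-H(X_1,Z)\ \ge\ h(X,x_2^*,Z)-h(X_1,x_2^*,Z).\tag{4}
$$

Take $X=X_1+tu$ and divide by $t$. Positive $t$ bounds the estimator from above, and negative $t$ bounds it from below. Where $V$ is differentiable, the two bounds have the same mean. This is the idea behind the following theorem, proved in Supplement A.

**Theorem 1.** *Assume the hypotheses of Wu and Frazier [2019, Theorem 1]:*

- *$\delta>0$, and $\mathcal A(\delta)$ is a nonempty compact set.*
- *$\mu_0$ and $K_0$ are of class $C^1$.*
- *$s(X_1,x)>0$ whenever $K_0(x,x)>0$ and $x\notin X_1$.*

*For each $Z$, let $x_2^*$ be any global maximizer of $\mathrm{EI}_1(X_1,\cdot,Z)$ on $\mathcal A(\delta)$. Holding $x_2^*$ fixed, put*

$$
g(X_1,Z)=\nabla\max_{i\le q}\big(f_0^*-Y_i(X_1,Z)\big)^+ +\nabla\mathrm{EI}_1(X_1,x_2^*,Z).\tag{5}
$$

*(a) The estimator $g(X_1,Z)$ exists almost surely. Whenever $\text{2-OPT}_\delta$ is differentiable at $X_1$,*

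$$
\mathbb E\,g(X_1,Z)=\nabla\,\text{2-OPT}_\delta(X_1).
$$

*The identity also holds coordinatewise, for each partial derivative that exists.*

*(b) The function $\text{2-OPT}_\delta$ is differentiable at $X_1$ if and only if, almost surely, all global maximizers give the same value of $g(X_1,Z)$. In particular, it is differentiable there if the maximizer is almost surely unique.*

Part (a) is the unbiasedness theorem. Part (b) is an addition, and the proof of (a) does not use it.

The proof applies throughout a neighborhood of $X_1$, with $\mathcal A(\delta)$ fixed, and shows that $V$ is Lipschitz there. A Lipschitz function on an open subset of Euclidean space is differentiable almost everywhere (Rademacher's theorem). Thus the gradient exists and equals $\mathbb E g$ at almost every batch in that neighborhood.

### 3.2 Removing the separation $\delta$

Unbiasedness requires a derivative of $\mathrm{EI}_1$ only at the chosen second point. At other points a Lipschitz bound is enough. This lets us admit points of zero variance.

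**Proposition 1.** *Suppose $\mu_0$ is $C^1$, $K_0$ is $C^2$, and $s(X_1,x)>0$ for at least one $x\in\mathcal A$. Then Theorem 1(a) holds with $\delta=0$ and $\mathcal A(0)=\mathcal A$.*

The proof is in Supplement B. The smoothness assumptions hold for the constant prior mean and Matérn $5/2$ kernel in Wu and Frazier's experiments.

## 4 An example with no gradient

We show that the existence qualification in Theorem 1(a) cannot be dropped.

**Setup.** Take $d=q=1$ and $\mathcal A=[-2,2]$. Use a zero-mean prior with kernel $K(x,y)=e^{-(x-y)^2/2}$, and observe $f=0$ on $D=\{-2,2\}$. Then $\mu_0=0$, $f_0^*=0$, and

$$
K_0(x,y)=K(x,y)-K(x,D)K(D,D)^{-1}K(D,y).
$$

Let $X_1=0$, $\delta=1$ and $\mathcal A(\delta)=\{-1,1\}$. Since $K$ is smooth and strictly positive definite, all hypotheses of Theorem 1 hold.

**Two maximizers with opposite gradients.** By symmetry, $h(X,-1,z)=h(-X,1,z)$. At $X=0$ both points are therefore maximizers for every $z$. They give the estimates $\pm\gamma(z)$, where $\gamma(z)=\partial_Xh(0,1,z)$. Since $C_0$ is even, $C_0'(0)=0$, and the chain rule gives

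$$
\gamma(z)=-\sigma'\Big[z\,\Phi(m/s)+\frac{\sigma}{s}\,\varphi(m/s)\Big].
$$

Here $m$, $s$, $\sigma=\sigma_0$ and $\sigma'=\partial_X\sigma_0$ are evaluated at $X=0$, $x=1$. The vector $\partial_XK(D,0)=2e^{-2}(-1,1)^T$ is an eigenvector of $K(D,D)$ with eigenvalue $1-e^{-8}$. Hence

$$
C_0(0)\,\sigma'=e^{-1/2}-\frac{2e^{-2}(e^{-1/2}-e^{-9/2})}{1-e^{-8}}
=e^{-1/2}\Big(1-\frac1{\cosh 2}\Big)>0.
$$

The bracket in $\gamma(z)$ is nonzero whenever $z\neq0$ and $\sigma z\ge0$, so $\mathbb E|\gamma(Z)|>0$.

**The kink.** We have $H(X,z)=H(0,z)+|X|\,|\gamma(z)|+o(|X|)$. Dominated convergence, justified by condition (i) of Supplement A, gives

$$
V(X)=V(0)+|X|\,\mathbb E|\gamma(Z)|+o(|X|).
$$

Thus $V$ has no derivative at $X_1=0$. The original argument shows that each sample path is differentiable at almost every perturbation. As the example shows, all sample paths can nevertheless have a kink at the batch of interest.

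## 5 Conclusions

Unbiasedness of the two-step gradient estimator follows from a Lipschitz bound, inequality (4), and Fatou's lemma. Under the original hypotheses, the only obstruction is a positive probability of tied second-stage maximizers with different gradients. In that case 2-OPT has no gradient to estimate.

---

# Supplementary Material

## A Proof of Theorem 1

Unbiasedness follows from two conditions:

- (i) On a ball $U$ centered at $X_1$, each $H(X,Z)$ is integrable, and there is a constant $L$ such that $H(\cdot,z)$ is $L(1+|z|)$-Lipschitz for every $z$.
- (ii) Almost surely, both gradients in (5) exist for every maximizer $x_2^*$.

The first function differentiated in (5) is $f_0^*-f_1^*$, which does not depend on the second point. So $x_2^*$ also maximizes $h(X_1,\cdot,Z)$, and under (ii) we have $g=\nabla h(X_1,x_2^*,Z)$.

**Lemma 1.** *Assume (i) and (ii). Let $u$ be a unit vector for which $t\mapsto V(X_1+tu)$ has a derivative $V'$ at $0$. Then, almost surely, $g\cdot u$ is the same for all maximizers, and $\mathbb E[g\cdot u]=V'$.*

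*Proof.* Put $\Delta_t=\big(H(X_1+tu,Z)-H(X_1,Z)\big)/t$. By (4) and (ii), almost surely every maximizer satisfies $t\Delta_t\ge t\,g\cdot u+o(t)$. Dividing by $t=\pm1/n$ gives

$$
\ell:=\limsup_{n\to\infty}\Delta_{-1/n}\ \le\ g\cdot u\ \le\ \liminf_{n\to\infty}\Delta_{1/n}=:r.
$$

By (i), $|\Delta_t|\le L(1+|Z|)$ for small $t$. Fatou's lemma therefore applies on both sides:

$$
V'=\lim_{n}\mathbb E\,\Delta_{-1/n}\ \le\ \mathbb E\,\ell\ \le\ \mathbb E\,r\ \le\ \lim_{n}\mathbb E\,\Delta_{1/n}=V'.
$$

Hence $\ell=g\cdot u=r$ almost surely, with mean $V'$. The random variable $r$ does not depend on the choice of maximizer. In particular, that choice need not be measurable. $\square$

Applied to the coordinate vectors, Lemma 1 gives part (a) and the "only if" half of part (b). Sects. A.1 and A.2 check its two conditions. Sect. A.3 proves the remaining half of (b).

### A.1 Proof of condition (i)

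The hypotheses give $s(X_1,x)>0$ on $\mathcal A(\delta)$. By continuity and compactness, there is a closed ball $U$ centered at $X_1$ such that $K_0(X,X)$ is positive definite and $s(X,x)>0$ on $U\times\mathcal A(\delta)$.

On this compact set, $C_0$, $\sigma_0$ and $s$ are computed from values of $K_0$ by arithmetic operations and square roots of positive numbers. Like $\mu_0$, they are therefore $C^1$ with bounded derivatives.

Minima and maxima preserve a common Lipschitz constant, and $\psi$ is Lipschitz. So (1)–(3) show that $H(\cdot,z)$ is $L(1+|z|)$-Lipschitz on $U$ for some $L$. They likewise show that $H(X,\cdot)$ is Lipschitz, so $H(X,Z)$ is measurable and integrable.

### A.2 Proof of condition (ii)

Since $C_0(X_1)$ is invertible, $Y(X_1,Z)$ has a density. Thus $f_0^*,Y_1,\dots,Y_q$ are almost surely distinct at $X_1$. For such an outcome, the same one of them is smallest at all nearby $X$, so $f_1^*$ is $C^1$ near $X_1$.

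Since $\psi$ is smooth for $s>0$, both $f_0^*-f_1^*$ and $\mathrm{EI}_1$ have gradients near $X_1$ for every $x\in\mathcal A(\delta)$. These gradients are jointly continuous in $(X,x)$. This proves (ii) and completes the proof of part (a).

### A.3 Proof of sufficiency in part (b)

Fix an outcome as in Sect. A.2 at which all maximizers give the same $g$, and omit it from the notation. Let $X^n\to X_1$, and let $x^n$ maximize $h(X^n,\cdot)$. For large $n$, the mean value theorem gives a point $\xi^n$ between $X_1$ and $X^n$ with

$$
H(X^n)-H(X_1)\le h(X^n,x^n)-h(X_1,x^n)=\nabla h(\xi^n,x^n)\cdot(X^n-X_1).
$$

Passing to the limit in $h(X^n,x^n)\ge h(X^n,x_2^*)$ shows that every limit point of $(x^n)$ is a maximizer at $X_1$. Compactness and joint continuity then give $\nabla h(\xi^n,x^n)\to g$. Inequality (4) supplies the matching lower bound, so $H$ is differentiable at $X_1$ with gradient $g$.

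This holds for almost every outcome. Hence $g$ is measurable, and $|g|\le L(1+|Z|)$ by (i). As $X\to X_1$, the quotient

$$
\frac{H(X,Z)-H(X_1,Z)-g\cdot(X-X_1)}{|X-X_1|}
$$

tends to $0$ almost surely and is bounded in absolute value by $2L(1+|Z|)$. By dominated convergence, $V$ is differentiable at $X_1$. $\square$

## B Proof of Proposition 1

We check (i) and (ii) with $\mathcal A$ in place of $\mathcal A(\delta)$, and then apply Lemma 1.

For (i), view $F(x)=f(x)-\mu_0(x)$ as an element of $L^2$ under the current posterior. The $C^2$ function

$$
\|F(x)-F(y)\|_2^2=K_0(x,x)-2K_0(x,y)+K_0(y,y)
$$

attains its minimum $0$ at $y=x$. By Taylor's theorem it is $O(|x-y|^2)$, uniformly on a slightly enlarged box, so $F$ is Lipschitz there. Consequently

$$
s(X,x)=\big\|F(x)-K_0(x,X)K_0(X,X)^{-1}F(X)\big\|_2
$$

is Lipschitz in $X$ near $X_1$, uniformly in $x\in\mathcal A$. Sect. A.1 used $s>0$ only to obtain this bound, so (i) follows as before.

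For (ii), $f_1^*$ is again almost surely $C^1$ near $X_1$. The maximum of $\mathrm{EI}_1$ is positive because $s>0$ somewhere. Since $\psi(m,0)=m^+$, every maximizer has either $s>0$, or $s=0$ and $m>0$.

In the first case the chain rule applies as in Sect. A.2. In the second, $m$ stays bounded away from $0$ for $X$ near $X_1$, and $s=O(|X-X_1|)$. The inequality $(a-m)^+\le a^2/(4m)$ then gives

$$
0\le\psi(m,s)-m=\mathbb E(-sW-m)^+\le\frac{s^2}{4m}=O(|X-X_1|^2).
$$

So $\nabla\mathrm{EI}_1(X_1,x_2^*,Z)$ exists and equals $\nabla m(X_1,x_2^*,Z)$. $\square$
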